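# BPO: Balanced Periodic Task Offloading with Delay Guarantees under I.I.D. Network States

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge computing system can save computation and signalling by reassigning its channels only once every $\delta$ slots. The TODG algorithm of Yue et al. does so under hard deadlines, but its bound on the utility gap grows linearly with $\delta$ and, for $\delta\ge2$, does not vanish as buffers grow. We propose Balanced Periodic Offloading (BPO) for the same system, with i.i.d. states of unknown distribution. After a training phase of polynomial length, BPO solves one matching per period, using one server as a coordinator. It meets all buffer and deadline constraints. Its gap to the optimum is at most $\Gamma_\delta+O(\beta A^2/B)$ whenever $B\ge16A\delta\min\{I,16\ln\delta\}$. Here $\Gamma_\delta$ is the loss that every $\delta$-periodic policy suffers even with unlimited buffers, $\beta$ bounds the marginal utility, $A$ bounds per-slot amounts of work, and $I$ is the number of queues. The working buffer size $B\ge A$ must not exceed any queue's capacity or one sixteenth of its mean rate times its deadline. The hidden constant is absolute. We show that the order $\beta A^2/B$ is optimal in the worst case, and that the threshold on $B$ is necessary up to a factor $O(\min\{I,\ln\delta\})$.

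## 1 Introduction

Edge computing allows devices with little processing power to run delay-sensitive applications on nearby servers. The devices share a small number of random wireless channels, and the servers have finite buffers and fluctuating speeds. An offloading algorithm must therefore match devices to channels, choose servers, and discard work that would miss its deadline. The matching is the expensive step, since it needs information from the whole network.

Yue et al. [1] address this cost with TODG, which recomputes the matching every $\delta$ slots. For i.i.d. states, their main theorem gives
$$\bar U^{\rm opt}-\bar U\le\frac{C+(\delta-1)G/2}{\epsilon}.\tag{1}$$
The constant $C$ is a sum of squared peak rates over all queues. With $N$ devices, $L$ channels and peak link rate $c^{\max}$, the second constant is $G=2c^{\max}\min\{N,L\}\max_nQ_n^{\max}$. The weight $\epsilon$ must satisfy $\beta\epsilon\le Q_n^{\max}$ for every device buffer size $Q_n^{\max}$, where $\beta$ bounds the marginal utility. The period term in (1) is therefore at least $(\delta-1)\beta c^{\max}\min\{N,L\}$. For $\delta\ge2$, this is at least the gap of a policy that sends nothing.

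A long period causes two different losses. First, a fixed matching cannot follow the channels. Second, service comes in bursts of $\delta$ slots, which empty some buffers and overfill others. The usual drift argument, applied to whole periods, bounds the second loss by a term of order $\delta/B$ for buffers of size $B$. In this paper we show that the factor $\delta$ can be removed.

Our contributions, all for i.i.d. states, are as follows.

- We design BPO, which needs no prior statistics and satisfies the buffer and deadline constraints on every sample path (Theorem 1). It controls bursts by overriding a small fraction of the proposed matchings.
- We prove a gap of $\Gamma_\delta+O(\beta A^2/B)$, where $\Gamma_\delta$ is the unavoidable first loss (Theorem 2 and Corollary 1). This requires that the working buffer size $B$ fit the buffers and deadlines (Assumption 1) and that $B\ge16A\delta\min\{I,16\ln\delta\}$. The second term depends on neither the period nor the number of queues. Below the threshold, one more term appears, which decays exponentially in $B/(A\delta)$.
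- For every $\delta\ge2$, we give instances with $\Gamma_\delta=0$ on which every feasible $\delta$-periodic policy loses $\Omega(\beta A^2/B)$. When $B\le A\delta/4$, the loss is at least $\beta A/4$ (Theorem 3).

Unlike TODG, BPO uses a training phase and a coordinating server. Our results concern long-run utility, as (1) does.

Section 2 discusses earlier work, and Section 3 states the model. Section 4 develops BPO, and Section 5 analyzes it. Section 6 evaluates the guarantee against lower bounds, and Section 7 concludes.

## 2 Related Work

Worst-case delay guarantees with an $O(1/B)$ utility gap go back to Neely [2], on whose method TODG builds. Huang and Neely [3] and Supittayapornpong and Neely [4] obtain faster decay when the dual function has a unique optimizer and satisfies a growth condition. Their constants depend on the instance, and their delay guarantees are averages.

Infrequent scheduling has also been studied. Kar, Luo and Sarkar [5] show that infrequent channel measurements reduce the attainable throughput, and they schedule with rates averaged over the measurement interval. Our matching weights follow that idea. Yao et al. [6] apply drift-plus-penalty on two time scales, with an error term proportional to the frame length. The recent frame-based algorithms of Wu et al. [7] and Li et al. [8] also have guarantees that depend on the frame length. Valls and Leith [9] separate the choice of a fractional action from its implementation by discrete actions, as we do.

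Our tools come from online discrepancy. The closest result is that of Smirnov and Vershynin [10], who keep a symmetric random walk in a convex body by discarding a few steps, with a dimension-free bound for the cube. Our steps are not symmetric, because a matching cannot be played with a negative sign. We instead adapt the cosine reflection law of stochastic billiards [11]. For rounding, we adapt the self-balancing walk of Alweiss, Liu and Sawhney [12] and the linear-dependence method of Bárány and Grinberg [13]. Table 1 summarizes the comparison.

**Table 1. Comparison with related works.**

| Work | Hard deadlines | Period | Utility loss |
|---|---|---|---|
| Neely [2] | Yes | 1 | $O(1/B)$ |
| Floating queues [4] | No | 1 | $e^{-\Omega(B)}$, given a sharp dual optimum |
| Frame-based drift, as in [6] | No | $\delta$ | $O(\delta/B)$ against a frame-based optimum |
| TODG [1] | Yes | $\delta$ | Bound (1), not vanishing for $\delta\ge2$ |
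| This paper | Yes | $\delta$ | $\Gamma_\delta+O(1/B)$ above the stated threshold |

## 3 System Model

We use the model of [1] in lighter notation. There are $N$ devices, $L$ channels, $M$ servers and $K$ task types. Device $n$ has type $k(n)$, and server $m$ runs a virtual machine (VM) $j=(m,k)$ for each type $k$. The index $i$ ranges over all $I=N+MK$ devices and VMs.

### 3.1 Transmission Model

The state $\omega(t)$ consists of the arrivals $a_n(t)$, the processing capacities $u_j(t)$ and the link rates $c_{nlm}(t)$. The power limit of [1] is absorbed into the link rates by taking a minimum. States are i.i.d. across slots, with arbitrary dependence within a slot. Put $\nu_n=\mathbb Ea_n(t)$ and $\nu_j=\mathbb Eu_j(t)$.

Slots are grouped into *frames* of length $\delta$. A *$\delta$-periodic policy* chooses a matching $Z$ of devices to channels in the first slot of each frame and keeps it for that frame. In every slot, each pair $(n,l)\in Z$ chooses a server $m$ and sends at most $c_{nlm}(t)$ units to VM $(m,k(n))$. Decisions may depend on present and past states and on private randomness.

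Let $A$ be a known upper bound on every $a_n(t)$, on every $u_j(t)$, and on $\sum_{(n,l)\in Z}\max_mc_{nlm}(t)$ for every matching $Z$. In terms of peak values, one can take $A=\max\{a^{\max},u^{\max},c^{\max}\min\{N,L\}\}$.

### 3.2 Task Buffer Model

Work is divisible. Queues are first-in-first-out, start empty, and evolve as
$$Q_i(t+1)=[Q_i(t)-s_i(t)-d_i(t)]^++a_i(t).\tag{2}$$
For a device, $s_n(t)$ is the transmission offered to it. For a VM, $s_j(t)=u_j(t)$, and $a_j(t)$ is the work it receives. The drop $d_i(t)$ is controlled. As in [1, Assumption 1], a queue may drop in one slot as much as it can receive in one slot. We require $Q_i(t)\le Q_i^{\max}$.

### 3.3 Delay-Constrained Model

Work of device $n$ must be completed or dropped within $\tau_n$ slots, counting its arrival and departure slots. For a VM $j$, let $\tau_j$ be the smallest deadline among devices of its type. A policy is *feasible* if it always meets the buffer and deadline constraints.

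### 3.4 Task Offloading Problem

Let $r_n(T)$ be the expected work of device $n$ completed in the first $T$ slots, divided by $T$. The utility is
$$\bar U=\liminf_{T\to\infty}\sum_ng_n(r_n(T)),$$
where each $g_n$ is concave and differentiable with $0\le g_n'\le\beta$.

Let $\bar U^{\rm opt}$ be the supremum of $\bar U$ over feasible policies that may rematch in every slot. Let $U_\delta$ be the supremum over $\delta$-periodic policies with no buffer or deadline constraints, and define
$$\Gamma_\delta=U_1-U_\delta\ge0.$$
Then $\bar U^{\rm opt}\le U_1$. The benchmark in (1) is also at most $U_1$, because its objective charges $\beta$ for each unit dropped at a server and so never exceeds the utility.

BPO has a parameter $B$, the working buffer size, which plays the role of $\beta\epsilon$ in TODG.

**Assumption 1.** $A\le B\le\min\{Q_i^{\max},\nu_i\tau_i/16\}$ for every queue $i$.

## 4 BPO: Balanced Periodic Offloading

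We choose units in which $A=\beta=1$, and restore these constants when stating theorems and comparing results.

### 4.1 Problem Transformation and Decomposition

Let $\Theta=[0,1]^N\times[-1,0]^{MK}$ be the set of prices. For $\theta\in\Theta$ and $x\in\mathbb R_+^I$, define
$$\psi(\theta)=\sum_n\max_{0\le r\le\nu_n}\{g_n(r)-\theta_nr\}-\sum_j\theta_j\nu_j,$$
$$\Psi(x)=\sum_ng_n(\min\{x_n,\nu_n\})-\sum_j(x_j-\nu_j)^+.$$
These functions satisfy
$$\Psi(x)=\min_{\theta\in\Theta}\{\langle\theta,x\rangle+\psi(\theta)\}.\tag{3}$$
Indeed, taking $r=\min\{x_n,\nu_n\}$ gives "$\le$". Equality holds at $\theta_n=g_n'(x_n)\mathbf 1\{x_n<\nu_n\}$ and $\theta_j=-\mathbf 1\{x_j>\nu_j\}$.

Given $\theta$ and $\omega$, a pair $(n,l)$ selects the server that maximizes $(\theta_n+\theta_{(m,k(n))})c_{nlm}$, breaking ties by index. If the maximum is positive, put $x_{nl}(\theta,\omega)=c_{nlm}(e_n+e_{(m,k(n))})$, where the $e_i$ are coordinate vectors. Otherwise put $x_{nl}(\theta,\omega)=0$.

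The sum of these vectors over any matching lies in
$$\mathcal X=\Big\{x\ge0:\ \sum_nx_n\le1,\ \sum_jx_j\le1\Big\}.$$
For $x,x'\in\mathcal X$ we have
$$\|x\|_2^2\le2,\qquad\|x-x'\|_1\le4,\qquad\|x-x'\|_2\le2,\qquad\|x-x'\|_\infty\le1.\tag{4}$$
Finally, put $y_{nl}(\theta)=\mathbb Ex_{nl}(\theta,\omega)$ and
$$\Phi_\delta(\theta)=\psi(\theta)+\mathbb E\max_Z\sum_{(n,l)\in Z}\Big\langle\theta,\ \tfrac1\delta x_{nl}(\theta,\omega)+(1-\tfrac1\delta)y_{nl}(\theta)\Big\rangle,\qquad\Phi_\delta^*=\min_\Theta\Phi_\delta.$$

**Lemma 1.** $U_\delta\le\Phi_\delta^*$.

*Proof.* Fix a $\delta$-periodic policy, a price $\theta$, and a multiple $T$ of $\delta$. Let $r\in\mathbb R^I$ list the expected completion rates up to time $T$, by device and by VM. Since $r\le\nu$, we have $\sum_ng_n(r_n)\le\psi(\theta)+\langle\theta,r\rangle$.

A unit of device $n$ completed at VM $j$ contributes $\theta_n+\theta_j$ to $T\langle\theta,r\rangle$. Hence the work sent by a pair $(n,l)$ in slot $t$ contributes at most $\langle\theta,x_{nl}(\theta,\omega(t))\rangle$. The last $\delta-1$ states of a frame are independent of its matching. Each frame therefore contributes at most $\delta(\Phi_\delta(\theta)-\psi(\theta))$ in expectation. ∎

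In view of Lemma 1, we split the problem into three parts.

- **Planning:** learn a randomized matching rule whose mean service vector $\bar x$ has $\Psi(\bar x)$ close to $\Phi_\delta^*$.
- **Balancing:** modify a few of its matchings so that cumulative service stays near its mean.
- **Offloading and dropping:** carry out the schedule and enforce the constraints locally.

### 4.2 Periodic Task Offloading with Delay Guarantees

Set $D=B/(16\delta)$. If $D<1$, our utility bound is trivial, and BPO sends nothing and drops every batch in the next slot. Assume $D\ge1$ in the rest of this section.

#### 4.2.1 Planning

Training uses one sampled state per frame and has a size parameter $H$. During training nothing is sent, and each batch of arrivals is dropped in the next slot.

First estimate $\nu$ by the mean $\hat\nu$ of $H$ samples, and let $\hat\psi$ be $\psi$ with $\hat\nu$ in place of $\nu$. Then set $\theta^1=0$ and perform the following steps for $h=1,\dots,H$.

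1. Estimate all $y_{nl}(\theta^h)$ by their means $\hat y_{nl}^h$ over $H$ fresh states. An *action* is a pair $\alpha=(h,Z)$. Write $x(\alpha,\omega)$, $y(\alpha)$ and $\hat y(\alpha)$ for the sums over $Z$ of $x_{nl}(\theta^h,\omega)$, $y_{nl}(\theta^h)$ and $\hat y_{nl}^h$. All three lie in $\mathcal X$.
2. Let $\alpha(h,\omega)$ be the action with index $h$ that maximizes $\langle\theta^h,\hat r(\alpha,\omega)\rangle$, with a fixed rule for ties, where
$$\hat r(\alpha,\omega)=\tfrac1\delta x(\alpha,\omega)+(1-\tfrac1\delta)\hat y(\alpha).$$
Finding this action is a maximum-weight bipartite matching problem.
3. Draw a fresh state $\omega^h$. Put $\alpha^h=\alpha(h,\omega^h)$ and $r^h=\hat r(\alpha^h,\omega^h)$. Obtain $\theta^{h+1}\in\Theta$ by a projected subgradient step of size $H^{-1/2}$ on $\theta\mapsto\langle\theta,r^h\rangle+\hat\psi(\theta)$.

The list $\alpha^1,\dots,\alpha^H$ is the *base pool*. A *proposal* is an action $\alpha(h,\omega)$ with $h$ uniform and $\omega$ a fresh state. Training ends by drawing $H$ independent proposals, which form the *correction pool*.

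Write $\mathbb E_P$ for expectation over a fresh proposal and $\hat{\mathbb E}$ for the average over the correction pool. Define
$$y^\circ=\frac1H\sum_h\hat y(\alpha^h),\qquad v(\alpha)=\hat y(\alpha)-y^\circ,$$
$$x^\circ=\mathbb E_P\,x(\alpha(h,\omega),\omega),\qquad\bar x=\tfrac1\delta x^\circ+(1-\tfrac1\delta)y^\circ.$$
The vectors $x^\circ$ and $\bar x$ are used only in the analysis.

We write $\varepsilon_H$ for any nonnegative function of the training data whose expectation is at most $H^{-1/4}$ times a fixed polynomial in $N,L,M,K,B$.

**Lemma 2.** With expectations taken over training,
$$\max_\alpha\|\hat y(\alpha)-y(\alpha)\|_1\le\varepsilon_H,\qquad\mathbb E\|\mathbb E_Pv\|_1\le\frac I{\sqrt H},\qquad\mathbb E\Psi(\bar x)\ge\Phi_\delta^*-\mathbb E\varepsilon_H.$$

*Proof.* Call the first maximum $\eta$. The tables $\hat y^h_{nl}$ contain $HNLI$ entries. Given its price, each entry is a mean of $H$ independent variables in $[0,1]$. Hoeffding's maximal inequality gives
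$$\mathbb E\eta\le NI\sqrt{\ln(2HNLI)/(2H)},$$
which proves the first claim.

The map $\alpha(h,\cdot)$ is fixed before $\omega^h$ is drawn. Hence $\mathbb E_Pv$ and $\bar x-H^{-1}\sum_hr^h$ are averages of $H$ martingale differences with entries in $[-1,1]$. Each has expected $\ell_1$ norm at most $I/\sqrt H$.

The subgradients in step 3 lie in $[-1,1]^I$, and $\Theta$ has diameter $\sqrt I$. Projected subgradient descent with step $\gamma$, diameter $\Delta$ and subgradient norms at most $\Delta'$ has regret at most $\Delta^2/(2\gamma)+\gamma H\Delta'^2/2$ [14]. Also $|\hat\psi-\psi|\le\|\hat\nu-\nu\|_1$. By (3),
$$\frac1H\sum_h\big(\langle\theta^h,r^h\rangle+\psi(\theta^h)\big)\le\Psi\Big(\frac1H\sum_hr^h\Big)+\frac I{\sqrt H}+2\|\hat\nu-\nu\|_1.$$
By step 2, each summand on the left has expectation at least $\Phi_\delta^*-\mathbb E\eta$. Since $\Psi$ is 1-Lipschitz in $\ell_1$ and $\mathbb E\|\hat\nu-\nu\|_1\le I/\sqrt H$, the last claim follows. ∎

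#### 4.2.2 Balancing

After training we reset the clock. The coordinator keeps a point $S$ in the cube $[0,D]^I$. It redraws $S$ uniformly at the start of frames $0,T_0,2T_0,\dots$, where $T_0=\lceil H^{1/4}\rceil$.

In frame $f$, it forms a proposal from the current state $\omega(f\delta)$ and a fresh uniform index. It then selects an action $\alpha$ and a length $\ell$ as follows.

- If $S$ is in the interior of the cube, $\alpha$ is the proposal and $\ell=1$.
- Suppose $S$ is in the relative interior of a facet $F$ with inward unit normal $e_F$, and $\hat{\mathbb E}\langle v,e_F\rangle^+>0$. Then $\alpha$ is drawn from the correction pool with probability proportional to $\langle v(\alpha),e_F\rangle^+$, and $\ell$ is uniform on $[0,1]$.
- Otherwise $\alpha$ is the proposal and $\ell=0$.

Let $\lambda$ be the largest number in $[0,\ell]$ for which $S+\lambda v(\alpha)$ is in the cube, and move $S$ to that point. The frame is *regular* if the first case applies and $\lambda=1$.

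Let $\mu_f$ be the distribution that chooses $\alpha$ with probability $\lambda$ and a uniform member of the base pool otherwise. The mean of $\hat y$ under $\mu_f$ is
$$p_f=y^\circ+\lambda v(\alpha).\tag{5}$$
One of two rules now rounds $\mu_f$ to the action $\alpha_f$ that is played.

*Reservoir rule, used if $D\ge I$.* Keep a nonnegative measure of mass $I$ on actions, initially concentrated on any one action. In a regular frame, play the proposal. Otherwise add $\mu_f$ to the measure. By Carathéodory's theorem, reduce its support to at most $I+1$ actions while preserving its mass and its weighted sum of $\hat y$. The mass is $I+1$, so some action has weight at least one. Play that action and reduce its weight by one.

*Two-choice rule, used if $D<I$.* Keep a vector $R_f$, with $R_0=0$. Draw two independent actions from $\mu_f$, and let $Y,Y'$ be their values of $\hat y$. Put
$$z=\frac{Y-Y'}2,\qquad\rho=-\frac{\langle z,R_f\rangle}D,$$
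and let $\tilde\rho$ be $\rho$ clipped to $[-1,1]$. Draw a sign $\sigma$ with mean $\tilde\rho$. Play the first action if $\sigma=1$ and the second otherwise. Then set
$$R_{f+1}=R_f+\hat y(\alpha_f)-p_f+(\rho-\tilde\rho)z.\tag{6}$$

Both rules play the proposal in a regular frame.

#### 4.2.3 Offloading and Dropping

The matching of $\alpha_f$ is held throughout frame $f$. In slot $t$, the devices are offered the transmissions that make up $x(\alpha_f,\omega(t))$, and each sends as much of its offer as its backlog allows. The only exception is the first slot of an irregular frame, in which nothing is offered.

Put $w_i=\lfloor(\tau_i-1)/2\rfloor$. After service in slot $t$, queue $i$ drops from its head the least amount that ensures both of the following:

- no work that joined the queue in slot $t-w_i$ or earlier remains;
- $Q_i(t+1)\le B$.

> **Algorithm 1: BPO**
> 1. Train once to obtain the prices, the tables and the two pools.
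> 2. At the start of each frame, compute a proposal, move $S$, and round $\mu_f$ to $\alpha_f$.
> 3. In each slot, let the matched devices choose servers and transmit. Let every queue apply the dropping rule.

Training uses $O(H^2)$ samples, $2H$ matchings and $NH$ scalar concave maximizations. Afterwards, each frame needs one matching and polynomially many arithmetic operations at the coordinator. The offers never depend on the backlogs, which will matter in the analysis.

## 5 Performance Analysis

We first establish feasibility. We then bound the errors caused by balancing and by finite buffers, and combine them into the optimality gap.

**Theorem 1.** If $A\le B\le\min_iQ_i^{\max}$ and every $\tau_n\ge3$, then BPO is feasible on every sample path. In particular, this holds under Assumption 1.

*Proof.* Dropping every batch in the next slot is feasible, so consider operation after training. The dropping rule keeps $Q_i(t)\le B$. Its first requirement removes at most the remainder of one batch, and its second removes at most $a_i(t)$. Both act at the head, so the drop is the larger of these amounts and is allowed.

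Work arriving in slot $t$ leaves device $n$ by slot $t+w_n$. If it is sent to VM $j$, it leaves that VM by slot $t+w_n+w_j$. Its delay is at most $w_n+w_j+1\le\tau_n$. Finally, Assumption 1 gives $\tau_i\ge16$, because $\nu_i\le A$. ∎

In Lemmas 3–6, Assumption 1 holds and $D\ge1$, so $B\ge16$. Probabilities are conditional on the training data unless stated otherwise. For a nonnegative sequence indexed by slots or frames, write
$$\operatorname{av}X=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EX_t.$$

**Lemma 3.** Every frame is irregular with probability at most $8/D+\varepsilon_H$.

*Proof.* Let $\mathsf V$ be the uniform probability measure on the cube. Let $\mathsf S_F$ be surface measure on facet $F$ divided by $D^I$, which has mass $1/D$. For a vector $v$, define
$$\mathsf J_v=\sum_F\langle v,e_F\rangle^+\,\mathsf S_F.$$
Let $\mathsf O_v$ be the image of $\mathsf V$ under a move along $v$ with $\ell=1$. Let $\mathsf C_v$ be the image of $\mathsf J_v$ under a move along $v$ with uniform $\ell$. We claim that
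$$\mathsf O_v+\mathsf C_v=\mathsf V+\mathsf J_{-v}.\tag{7}$$

This is clear for $v=0$. Otherwise, up to a null set, the cube is a disjoint union of chords $\{s+tv:0\le t\le b(s)\}$ with entry points $s$. In these coordinates, $\mathsf V=\mathsf J_v(ds)\,dt$. The map from entry points to exit points carries $\mathsf J_v$ to $\mathsf J_{-v}$, since both measures are the same multiple of projected area on $v^\perp$.

Consider one chord $[0,b]$, and put $b'=\min\{1,b\}$. The first move sends Lebesgue measure on the chord to Lebesgue measure on $[b',b]$ plus an atom of mass $b'$ at $b$. The second sends a unit atom at $0$ to Lebesgue measure on $[0,b']$ plus an atom of mass $1-b'$ at $b$. Their sum is Lebesgue measure plus a unit atom at $b$. Integrating over chords proves (7).

Let $\mathsf K$ be the transition kernel of $S$ between redraws, and put $\mathsf m=\mathsf V+\hat{\mathbb E}\mathsf J_v$. The selection rule gives $\mathsf m\mathsf K=\mathbb E_P\mathsf O_v+\hat{\mathbb E}\mathsf C_v$. By (7),
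$$\mathsf m\mathsf K-\mathsf m=(\mathbb E_P-\hat{\mathbb E})\mathsf O_v-\sum_F\langle\hat{\mathbb E}v,e_F\rangle\mathsf S_F.\tag{8}$$
Let $\eta'$ be the total variation norm of (8). We bound its expectation over training.

By (4) and (7), $\mathsf O_v$ has a density in $[0,1]$ with respect to $\mathsf V+\sum_F\mathsf S_F$, a measure of mass at most $3I$. Given the earlier training data, the correction pool consists of $H$ independent proposals. A pointwise variance bound shows that the first term of (8) has expected norm at most $3I/\sqrt H$. The second term has norm $2\|\hat{\mathbb E}v\|_1/D$, whose expectation is at most $4I/\sqrt H$ by Lemma 2 and the same variance bound. Thus $T_0\eta'\le\varepsilon_H$.

After $k\le T_0$ moves from a redraw, the law of $S$ is $\mathsf V\mathsf K^k\le\mathsf m\mathsf K^k$. Markov kernels contract total variation, so $\|\mathsf m\mathsf K^k-\mathsf m\|\le k\eta'$. The measure $\mathsf m$ gives the boundary mass $\hat{\mathbb E}\|v\|_1/D\le4/D$. Hence $S$ is on the boundary with probability at most $4/D+T_0\eta'$. An irregular frame has $S$ on the boundary before or after its move. ∎

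An irregular frame gives up only its first slot. Lemma 3 therefore leads to a loss of order $1/(\delta D)$ per slot, which is of order $1/B$. The next lemma shows that the remaining slots deliver balanced service. Define
$$\chi=\begin{cases}e^{-D/8},&D<I,\\0,&D\ge I.\end{cases}$$

**Lemma 4.** There are vectors $P_f$ and $o_f$ such that
$$\hat y(\alpha_f)-y^\circ=P_{f+1}-P_f+o_f,\tag{9}$$
each coordinate of $P_f$ stays in a fixed interval of length $5D$, and $\operatorname{av}\|o\|_1\le32\chi+\varepsilon_H$.

*Proof.* By (5), $p_f-y^\circ$ is the increment of $S$, apart from redraws. The coordinates of $S$ have range $D$, and redraws add at most $ID/T_0\le\varepsilon_H$ to $\operatorname{av}\|o\|_1$. It remains to decompose $\hat y(\alpha_f)-p_f$ with range $4D$ and average error $32\chi$.

Under the reservoir rule, this difference is minus the increment of the reservoir's weighted sum of $\hat y$. That sum lies in $[0,I]^I\subseteq[0,D]^I$, so there is no error.

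Under the two-choice rule, condition also on the entire sequence $(\mu_f)$, which does not depend on the rounding. We prove by induction that
$$\mathbb Ee^{\langle\xi,R_f\rangle}\le e^{2D\|\xi\|_2^2}\qquad\text{whenever }\|\xi\|_2\le\tfrac14.\tag{10}$$
This holds for $f=0$. For the induction step, put
$$X=\Big\langle\xi,\frac{Y+Y'}2-p_f\Big\rangle,\qquad X'=\langle\xi,z\rangle,\qquad\xi'=\xi-\frac{X'z}D.$$
Equation (6) becomes
$$\langle\xi,R_{f+1}\rangle=\langle\xi',R_f\rangle+X+(\sigma-\tilde\rho)X'.$$
Since $\|z\|_2\le1\le D$, we have $\|\xi'\|_2^2\le\|\xi\|_2^2-X'^2/D$. The pair $(Y,Y')$ is independent of $R_f$. Apply Hoeffding's lemma to $\sigma$, and then the induction hypothesis to $\xi'$. This gives
$$\mathbb Ee^{\langle\xi,R_{f+1}\rangle}\le e^{2D\|\xi\|_2^2}\,\mathbb Ee^{X-3X'^2/2}.$$

By (4), $|X|\le1/2$ and $|X'|\le1/4$. In this range, $0.6\le e^X\le1+X+0.6X^2$ and $e^{-3X'^2/2}\le1-X'^2$. Consequently,
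$$e^{X-3X'^2/2}\le1+X+0.6X^2-0.6X'^2.$$
As $Y,Y'$ are i.i.d. with mean $p_f$, we have $\mathbb EX=0$ and $\mathbb EX^2=\mathbb EX'^2$. This proves (10).

For any vector $u$ independent of $R_f$ with $\|u\|_2\le1$, it follows that
$$\Pr\{|\langle u,R_f\rangle|>t\}\le2e^{D/8-t/4}.$$
Taking $u=e_i$ gives the first bound below. Taking $u=z$, conditionally on $z$, and integrating over $t\ge D$ gives the second:
$$\Pr\{|R_{f,i}|>D\}\le2\chi,\qquad\mathbb E\big[|\rho-\tilde\rho|\,\big|\,z\big]\le8\chi/D.\tag{11}$$

Let $\tilde R_f$ be $R_f$ clipped coordinatewise to $[-D-1,D+1]$. Its coordinates have range $2D+2\le4D$. Clipping is monotone and 1-Lipschitz, and $\|\hat y(\alpha_f)-p_f\|_\infty\le1$. By (6), coordinate $i$ of $\hat y(\alpha_f)-p_f-(\tilde R_{f+1}-\tilde R_f)$ therefore has absolute value at most
$$\big(|Y_i-p_{f,i}|+|Y_i'-p_{f,i}|\big)\mathbf 1\{|R_{f,i}|>D\}+|\rho-\tilde\rho|\,|z_i|.$$
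By independence, (4) and (11), the expected sum over $i$ is at most $8\cdot2\chi+2\cdot8\chi=32\chi$. ∎

We now pass from frames to slots. Define the *nominal offer* $\tilde x(t)=x(\alpha,\omega(t))$, where $\alpha$ is the proposal in the first slot of frame $f$, and $\alpha=\alpha_f$ in its other slots. The actual offer equals $\tilde x(t)$, except that it is zero in the first slot of an irregular frame. Write $b_n(t)=a_n(t)$ and $b_j(t)=u_j(t)$.

**Lemma 5.** There are nonnegative vector sequences $\ell(t)$ and $\ell'(t)$, with $\operatorname{av}\|\ell\|_1\le32\chi+\varepsilon_H$ and $\operatorname{av}\|\ell'\|_1\le16/B$, such that the following hold. For every $i$ and $T$,
$$\mathbb E\sum_{t<T}\tilde x_i(t)\ge T\bar x_i-B-\mathbb E\sum_{t<T}\ell_i(t).\tag{12}$$
With $\Lambda_i(t)=(\bar x_i-\nu_i)^++\ell_i(t)+\ell_i'(t)$, every interval $\mathcal T$ of slots satisfies
$$\sum_{t\in\mathcal T}\big(\tilde x_i(t)-b_i(t)\big)\le B-1+\sum_{t\in\mathcal T}\Lambda_i(t).\tag{13}$$

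*Proof.* Let $\pi(t)$ be the mean of $\tilde x(t)$ given the history before slot $t$. It equals $x^\circ$ in the first slot of frame $f$ and $y(\alpha_f)$ in the others. For $t$ in that frame, put
$$\ell_i(t)=|o_{f,i}|+|y_i(\alpha_f)-\hat y_i(\alpha_f)|.$$
Lemmas 2 and 4 give the bound on $\operatorname{av}\|\ell\|_1$.

If $y$ is replaced by $\hat y$, the sum of $\pi(t)-\bar x$ over frame $f$ is $(\delta-1)(\hat y(\alpha_f)-y^\circ)$. These sums telescope by (9). An interval has at most $2\delta$ slots outside its complete frames, so
$$\Big|\sum_{t\in\mathcal T}(\pi_i(t)-\bar x_i)\Big|\le5\delta D+2\delta+\sum_{t\in\mathcal T}\ell_i(t)\le\frac{7B}{16}+\sum_{t\in\mathcal T}\ell_i(t).\tag{14}$$
Taking expectations gives (12).

Next put $\kappa_i=\min\{1,\bar x_i/\nu_i\}$, and consider the martingale differences
$$\Delta_i(t)=\tilde x_i(t)-\pi_i(t)-\kappa_i(b_i(t)-\nu_i).$$
Since $\tilde x_i(t)$ and $b_i(t)$ lie in $[0,1]$,
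$$\sum_i\mathbb E\Delta_i(t)^2\le\mathbb E\|\tilde x(t)\|_2^2+\sum_i\kappa_i\nu_i\le4.$$
Set $q_i(0)=0$. Let $q_i(t+1)$ be $q_i(t)+\Delta_i(t)$ clipped to $[-B/8,B/8]$, and let $\ell_i'(t)$ be the absolute amount removed by clipping. Then
$$(q_i(t)+\Delta_i(t))^2\ge q_i(t+1)^2+\tfrac B4\ell_i'(t).$$
Taking expectations and summing gives $\operatorname{av}\|\ell'\|_1\le16/B$. Also,
$$\sum_{t\in\mathcal T}\Delta_i(t)\le\frac B4+\sum_{t\in\mathcal T}\ell_i'(t).\tag{15}$$

Finally, $\tilde x_i-b_i\le\Delta_i+(\pi_i-\bar x_i)+(\bar x_i-\nu_i)^+$. Adding (14) and (15) proves (13), because $11B/16\le B-1$. ∎

Lemma 5 bounds every burst by less than one buffer, apart from the error terms. The next lemma converts this into a bound on lost work, including work lost to deadlines. The *shortfall* of device $n$ in slot $t$ is $(s_n(t)-Q_n(t))^+$.

**Lemma 6.** There is a nonnegative vector sequence $\gamma(t)$ with $\operatorname{av}\|\gamma\|_1\le4/B$ and the following property. In the first $T$ slots, the total shortfall of a device $i$, or the total drop of a VM $i$, is at most $\sum_{t<T}(\Lambda_i(t)+\gamma_i(t))$.

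*Proof.* Let $W_n(t)=\sum_{t'=t-w_n}^{t-1}a_n(t')$, counting arrivals before slot 0 as zero. Define
$$\gamma_n(t)=\tilde x_n(t)\mathbf 1\{W_n(t)<B\},\qquad\gamma_j(t)=\tilde x_j(t)\mathbf 1\Big\{\sum_{t'=t+1}^{t+w_j}u_j(t')<B\Big\}.$$

*Mean of $\gamma$.* Assumption 1 gives $\nu_i\lfloor w_i/2\rfloor\ge\nu_i\tau_i/8\ge2B$. A sum of at least $\lfloor w_i/2\rfloor$ independent copies of $b_i$ has variance at most its mean. By Chebyshev's inequality, it is below $B$ with probability at most $2/B$.

For a VM, the indicator is independent of $\tilde x(t)$. The same holds for a device when $\delta=1$. When $\delta\ge2$ and $t\ge w_n$, keep in $W_n(t)$ only the slots that do not begin a frame. There are at least $\lfloor w_n/2\rfloor$ of them. Their states are independent of $\tilde x(t)$, which depends only on $\omega(t)$, on first-slot states and on private randomness. Thus $\mathbb E\gamma_i(t)\le(2/B)\mathbb E\tilde x_i(t)$ for $t\ge w_i$. Summing over $i$ gives $4/B$.

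*Devices.* All removals occur at the head, so the queue always holds the most recent arrivals. After a slot $t_0$ with a positive drop, we therefore have
$$Q_n(t_0+1)=\min\{B,W_n(t_0+1)\}.\tag{16}$$
This also holds for $t_0=-1$. Cut $[0,T)$ into segments after every slot with a positive drop.

Consider a segment that starts at $t_0+1$ and has its last positive shortfall at $t_2$. Service empties the queue at $t_2$, so the segment's total shortfall is
$$\sum_{t=t_0+1}^{t_2}s_n(t)-Q_n(t_0+1)-\sum_{t=t_0+1}^{t_2-1}a_n(t).$$
Let $t_1$ be the first slot in $[t_0+1,t_2]$ with $W_n(t_1)\ge B$. If there is none, the shortfall is at most the sum of $\gamma_n$ over the segment. Otherwise (16) implies $Q_n(t_0+1)+\sum_{t=t_0+1}^{t_1-1}a_n(t)\ge B$. As $a_n(t_2)\le1$, the shortfall is then at most
$$\sum_{t=t_0+1}^{t_1-1}\gamma_n(t)+\sum_{t=t_1}^{t_2}\big(\tilde x_n(t)-a_n(t)\big)-(B-1).$$
Apply (13) and sum over the segments.

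*VMs.* Split each drop into expired work and the remainder, called overflow. Since $Q_j(t+1)\le B$, the batch received in slot $t$ can expire only if the next $w_j$ processing capacities total less than $B$. Expired work is therefore at most $\sum_{t<T}\gamma_j(t)$.

Start a new segment at each slot $t_1$ with $u_j(t_1)\ge Q_j(t_1)$; slot 0 is one such slot. Capacity is fully used in all later slots of the segment. If its last overflow occurs at $t_2$, then $Q_j(t_2+1)=B$. Its total overflow is hence at most
$$\sum_{t=t_1}^{t_2}a_j(t)-\sum_{t=t_1+1}^{t_2}u_j(t)-B\le\sum_{t=t_1}^{t_2}\big(\tilde x_j(t)-u_j(t)\big)-(B-1).$$
Again apply (13) and sum over the segments. ∎

We can now prove the optimality gap, in the original units.

**Theorem 2.** Suppose that the states are i.i.d. and Assumption 1 holds. There is a choice of $H$, polynomial in $N,L,M,K,B/A$ and independent of the state distribution, for which BPO satisfies
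$$U_\delta-\bar U\le\frac{150\beta A^2}B+64\beta A\,e^{-B/(128A\delta)}\,\mathbf 1\{B<16IA\delta\}.\tag{17}$$
In particular, if $B\ge16A\delta\min\{I,16\ln\delta\}$, then
$$\bar U^{\rm opt}-\bar U\le\Gamma_\delta+O\!\left(\frac{\beta A^2}B\right),\tag{18}$$
with an absolute constant.

*Proof.* Take $A=\beta=1$. If $D<1$, the right side of (17) exceeds one. The claim then holds because every policy has utility between $\sum_ng_n(0)$ and $\sum_ng_n(0)+1$.

Let $D\ge1$ and condition on training, whose finite length does not affect long-run rates. The completed work of device $n$ equals its nominal offers minus four quantities: its skipped offers, its shortfall, its work dropped at VMs, and its work still held at VMs. The last quantity is at most $IB$. By Lemma 3, the skipped offers of all devices together have expected rate at most
$$\frac8{\delta D}+\varepsilon_H=\frac{128}B+\varepsilon_H.$$

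Use (12) and Lemma 6, noting that $\bar x_n-(\bar x_n-\nu_n)^+=\min\{\bar x_n,\nu_n\}$. The conditional completion rate of device $n$ is at least $\min\{\bar x_n,\nu_n\}-E_n(T)$, where $E_n(T)\ge0$ and
$$\limsup_{T\to\infty}\sum_nE_n(T)\le\sum_j(\bar x_j-\nu_j)^++\frac{128}B+2\operatorname{av}\|\ell\|_1+\operatorname{av}\|\ell'\|_1+\operatorname{av}\|\gamma\|_1+\varepsilon_H.$$
Each $g_n$ is nondecreasing and 1-Lipschitz. The conditional utility is therefore at least
$$\Psi(\bar x)-\frac{148}B-64\chi-\varepsilon_H.$$

Average over training, using Jensen's inequality, Fatou's lemma and Lemma 2. A polynomial $H$ makes the total expected training error at most $2/B$. Hence
$$\bar U\ge\Phi_\delta^*-\frac{150}B-64\chi,\tag{19}$$
and Lemma 1 gives (17).

For (18), recall that $\bar U^{\rm opt}\le U_\delta+\Gamma_\delta$. If $D\ge I$, then $\chi=0$. If $D\ge16\ln\delta$, then $De^{-D/8}\le6e^{-D/16}\le6/\delta$, so $\chi\le96/B$. ∎

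The remaining term $\Gamma_\delta$ is small when channels fluctuate little, and no $\delta$-periodic algorithm can avoid it.

**Corollary 1.** Under the hypotheses of (17), every $\delta$-periodic policy has
$$\bar U^{\rm opt}-\bar U\ge\Gamma_\delta-O(\beta A^2/B).$$
If each link rate takes values in an interval of length $\Delta_c$, then
$$\Gamma_\delta\le(1-1/\delta)\,\beta\min\{A,\ \Delta_cN,\ \Delta_cL\}.$$

*Proof.* Theorems 1 and 2 with period one give $\bar U^{\rm opt}\ge U_1-O(\beta A^2/B)$. Every $\delta$-periodic policy has $\bar U\le U_\delta$, which proves the first claim.

The value $U_\delta$ does not depend on buffers or deadlines. Letting these and $B$ grow in (19), and using Lemma 1, gives $U_\delta=\Phi_\delta^*$. Evaluating $\Phi_1$ at a minimizer $\theta$ of $\Phi_\delta$ yields
$$\Gamma_\delta\le(1-1/\delta)\,\mathbb E\max_Z\sum_{(n,l)\in Z}\langle\theta,x_{nl}(\theta,\omega)-y_{nl}(\theta)\rangle.$$
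Here $\langle\theta,x_{nl}\rangle=\max_m(\theta_n+\theta_{(m,k(n))})^+c_{nlm}$. In the original units, this nonnegative quantity has range at most $\beta\Delta_c$, and its sum over a matching is at most $\beta A$. ∎

*Remark.* To compare with (1), take $A=\max\{a^{\max},u^{\max},c^{\max}\min\{N,L\}\}$. Corollary 1 shows that $\Gamma_\delta$ is at most $1/\delta$ times the period term of (1), and is zero for static channels.

TODG uses virtual arrival rates $\zeta_i\ge2Q_i^{\max}/\tau_i$. If $\zeta_i\le\nu_i$ for all $i$ and $\beta\epsilon\ge8A$, then $B=\beta\epsilon/8$ satisfies Assumption 1. The first term of (17) becomes $O(A^2/\epsilon)$. Since $A^2$ is at most the largest summand of $C$, a sum over all queues is replaced by a single term, up to an absolute constant. If some $\zeta_i>\nu_i$, the benchmark of (1) forces service or drops at a rate above $\nu_i$, and we do not claim this comparison.

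## 6 Performance Evaluation

Our evaluation is analytical; we report no simulations. Two small networks show how much room is left to improve (18).

**Theorem 3.** For every $\delta\ge2$ and $B\ge A$, there is an i.i.d. instance satisfying Assumption 1, with $\Gamma_\delta=0$, on which every feasible $\delta$-periodic policy has
$$\bar U^{\rm opt}-\bar U\ge\begin{cases}\beta A/4,&B\le A\delta/4,\\[2pt]\beta A^2/(441B),&B>A\delta/4.\end{cases}$$
This holds even for policies that know the state distribution.

*Proof.* Take $A=\beta=1$, two devices, one channel and one VM. Let $g_n(r)=r$, $Q_i^{\max}=B$ and $\tau_n=\lceil32B\rceil$. All mean rates $\nu_i$ below are at least $1/2$, so Assumption 1 holds.

*Small buffers.* Let both link rates and the processing capacity equal one, and let $a_n(t)=1/2$. Alternating between the devices in every slot is feasible and has utility one. With unlimited buffers and no deadlines, so does alternating in every frame. Thus $\bar U^{\rm opt}=U_1=U_\delta=1$.

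A feasible periodic policy sends at most $B+\delta/2$ in a frame. When $B\le\delta/4$, its utility is at most $3/4$.

*Large buffers.* Let $a_n(t)=1$ and $u(t)=u=(\delta+1)/(2\delta)$. In each slot, a fair coin gives rate one to one device and rate zero to the other. Sending $u$ units from the connected device and dropping the rest is feasible, so $\bar U^{\rm opt}=U_1=u$.

Matching the device that is connected in the first slot of a frame provides mean rate $u$. Scaling its transmissions by any factor below one keeps an unlimited VM queue stable. Hence $U_\delta=u$.

Now fix a feasible periodic policy. We may assume that it always matches a device, since a matched device need not transmit. Consider a block of $T$ slots made of whole frames. In the $k=T(1-1/\delta)\ge T/2$ slots that do not begin a frame, the rates of the matched device are independent fair bits. The work sent in the block is thus at most $uT-\Sigma/2$, where $\Sigma$ is a sum of $k$ independent fair signs. The work completed is at most $\min\{uT,\ B+uT-\Sigma/2\}$.

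Since $\mathbb E\Sigma^2=k$ and $\mathbb E\Sigma^4\le3k^2$, Hölder's inequality gives $\mathbb E|\Sigma|\ge\sqrt{k/3}$. The expected loss in the block is therefore at least
$$\mathbb E(\Sigma/2-B)^+\ge\tfrac14\mathbb E|\Sigma|-B\ge\sqrt T/10-B.$$
As $\delta<4B$ and $B\ge1$, the interval $[400B^2,441B^2]$ contains a multiple $T$ of $\delta$. Every block of that length loses at least $B$ in expectation, which is at least $1/(441B)$ per slot. ∎

Both examples extend to any network size with $N\ge2$, by adding zero-rate links and queues with $\nu_i=A$. Above the threshold of Theorem 2, the best possible worst-case gap beyond $\Gamma_\delta$ is therefore $\Theta(\beta A^2/B)$ for every $\delta\ge2$. For a fixed number of queues, the threshold has the optimal order $A\delta$.

## 7 Conclusion

We have presented BPO, a periodic offloading algorithm with hard delay guarantees. For i.i.d. states and an admissible working buffer size $B\ge16A\delta\min\{I,16\ln\delta\}$, its gap is the unavoidable loss $\Gamma_\delta$ plus a term of order $\beta A^2/B$. That order is independent of the period and optimal in the worst case.

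Three questions remain. We do not know whether the factor $\min\{I,\ln\delta\}$ in the threshold is needed. It would also be useful to remove the training phase and the coordinator. Finally, Lemma 3 relies on independent proposals, so channels with memory require a further argument.
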